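# The Price of Distrust in Non-credible Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder who trusts a second-price auctioneer bids her value and has no regret. A bidder who suspects overcharging can run a learning algorithm, whose optimal worst-case regret over $T$ rounds is $\widetilde\Theta(T^{2/3})$. This paper asks what her suspicion must cost if the seller is in fact honest. We allow every stationary charging rule under which the price rises with the bid, at most one for one. The bidder knows neither the rule nor any distribution, and she receives bandit feedback. We show that guaranteeing regret $R$ against all such sellers costs $\widetilde\Theta(T/R)$ against an honest one in the worst case. Minimax-optimal protection therefore costs only $\widetilde\Theta(T^{1/3})$. Under regularity conditions we also determine the cost of each individual instance, up to logarithmic factors, by an explicit formula in the gaps of the value distribution's support. For example, it is $\widetilde\Theta(T^{2/9})$ for values uniform on $[1/2,1]$ and polylogarithmic for values uniform on $[0,1]$. One algorithm attains all of these bounds.

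## 1 Introduction

Advertisers buy impressions through long sequences of auctions whose execution they cannot inspect. The second-price format promises them a simple strategy, which is to bid their value. But a seller who alone sees the bids can overstate the runner-up's bid without being contradicted (Vickrey 1961). In the terminology of Akbarpour and Li (2020), the auction is not credible.

Wang et al. (2023) turned this concern into a learning problem. In their model a winner with bid $b_t$ pays $\alpha_0d_t+(1-\alpha_0)b_t$, where $d_t\sim G$ is the highest competing bid and $\alpha_0\in[0,1]$ is the seller's credibility. If the bidder knows that $\alpha_0=1$, her regret is zero. If she knows neither $\alpha_0$ nor $G$, the minimax regret under bandit feedback is $\widetilde\Theta(T^{2/3})$.

Neither statement describes a bidder whose seller is honest but cannot prove it. She cannot simply bid truthfully and watch the prices, because overcharging can look exactly like stronger competition. Any experiment, however, wastes money in an honest auction. We therefore ask: *how much must a bidder lose to an honest seller in order to be protected against a dishonest one?* We call this loss the **price of distrust**.

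The main obstacle is the number of ways to cheat. To find a $\Delta$-optimal bid in a first-price auction, one has to try about $1/\Delta$ bids, each about $1/\Delta^2$ times. Our bidder must rule out all profitable deviations, for most of her values, at a much smaller cost. She must also make full use of her free truthful bids, although the prices they produce may have been manipulated.

### 1.1 Main Contributions

Call a strategy *$R$-robust* if its regret is at most $R$ against every seller in our model. The model contains the linear rule above, random shilling and soft floors. Table 1 summarizes the results.

- For arbitrary distributions, the price of $R$-robustness is $\widetilde\Theta(T/R)$ (Theorem 3.1). Up to logarithmic factors, this covers every feasible $R$. The lower bound already holds for linear sellers.
- Under regularity conditions, the price on an individual honest instance with value distribution $F$ is $\widetilde\Theta(1+\Psi_F(R/T))$, up to an additive constant (Theorem 4.3). The explicit functional $\Psi_F$ depends on the gaps in the support of $F$ and on the mass just above them. The algorithm is the same and does not know $F$.
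- The tool behind the second result is that a natural reward estimator for censored data is unbiased under honesty and can only be biased upward under cheating (Lemma 3.3). Untrusted prices can thus certify that a deviation is unprofitable.

**Table 1: Result summary.** In the last three rows, $G$ has a density bounded above and below on $[0,1]$.

| Value distribution $F$ | Price of $R$-robustness | At $R=\widetilde\Theta(T^{2/3})$ | Result |
|---|---|---|---|
| Worst case | $\widetilde\Theta(T/R)$ | $\widetilde\Theta(T^{1/3})$ | Theorem 3.1 |
| Uniform on $\{1/K,\dots,K/K\}$ | $\widetilde\Theta(1+T/(RK^3))$ | $\widetilde\Theta(1+T^{1/3}/K^3)$ | Corollary 4.4 |
| Density $\propto(v-\frac12)^{k-1}$ on $[\frac12,1]$ | $\widetilde\Theta((T/R)^{2/(2+k)})$ | $\widetilde\Theta(T^{2/(6+3k)})$ | Corollary 4.4 |
| Uniform on $[0,1]$ | $\widetilde O(1)$ | $\widetilde O(1)$ | Corollary 4.4 |

### 1.2 Related Work

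**Learning against cheating sellers.** The closest work is Wang et al. (2023). For unknown $\alpha_0$, unknown $G$ and bandit feedback, they apply the cross-learning UCB algorithm of Balseiro et al. (2019). Their guarantee is $\widetilde O(T^{2/3})$ whether or not the seller cheats, and their faster rates need known $\alpha_0$, known $G$ or full feedback. We keep their worst-case rate on a larger class of sellers and reduce the honest-case rate to its optimum. Foscari, Tullii and Perchet (2026) study shilling that distorts the feedback of a first-price auction but leaves its payments unchanged.

**Testing incentive compatibility.** Lahaie et al. (2018) test truthfulness through A/B experiments on bids. Feng, Schrijvers and Sodomka (2019) estimate the gain from misreporting over a finite bid set. Milionis and Pires (2026) test black-box allocation rules. These works concern accuracy, time or queries. Here the resource is the utility that the tester forgoes, and her values arrive at random.

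**Regret trade-offs.** Lattimore (2015) showed that in a $K$-armed bandit, regret $B$ with respect to one arm forces regret $\Omega(TK/B)$ with respect to another. Hadiji (2019) studies the related cost of adaptation with a continuum of arms. Our frontier has the two-armed form, although bids form a continuum. Our linear lower bound adapts the uninformative-price argument of Broder and Rusmevichientong (2012).

## 2 Problem Formulation

In round $t=1,\dots,T$, the bidder sees a value $v_t\in[0,1]$, drawn i.i.d. from $F$, and bids $b_t\in[0,1]$. Independently, a pair $(d_t,h_t)$ is drawn i.i.d. Here $d_t\in\mathbb R_+$ is the highest competing bid, with distribution $G$. The *charging rule* $h_t$ may depend on $d_t$ and satisfies

$$h_t(d_t)=d_t,\qquad 0\le h_t(b')-h_t(b)\le b'-b\quad\text{for }d_t\le b\le b'.$$

If $b_t\ge d_t$, the bidder wins and pays $h_t(b_t)\in[d_t,b_t]$.

An *instance* consists of $F$ and the law of $(d,h)$. It is *honest* if $h\equiv d$, and *linear* if $h(b)=\alpha_0d+(1-\alpha_0)b$ for a fixed $\alpha_0$. Other examples are charging $b$ with some probability and $d$ otherwise, the soft floor $\min\{b,\max\{d,s\}\}$, and the surcharge $\min\{b,d+s\}$.

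**Information structure.** The bidder knows nothing about the instance. Let $P_t(b)=h_t(b)$ if $b\ge d_t$, and $P_t(b)=\infty$ otherwise. She observes only $P_t(b_t)$, which is bandit feedback. We will often use the following fact:

$$\text{if }z\le b\le b'\text{ and }P(b')\le z,\text{ then }d\le P(b)\le P(b').\tag{1}$$

Indeed, $d\le P(b')\le z\le b$, so the bid $b$ also wins, and $h$ is nondecreasing.

**Bidding strategy and regret.** Let $r(v,b)=\mathbb E[(v-P(b))\mathbb I\{d\le b\}]$ and $r^*(v)=\sup_br(v,b)$. The regret of a strategy is

$$\mathbb E\sum_{t=1}^T\big(r^*(v_t)-r(v_t,b_t)\big).$$

Each summand lies in $[0,1]$. A strategy is *$R$-robust* if its regret is at most $R$ on every instance. First-price auctions are instances, so this requires $R=\Omega(T^{2/3})$ (Balseiro et al. 2019).

The loss from truthful bidding is $\Gamma(v)=r^*(v)-r(v,v)$, and we write $\Gamma=\mathbb E\,\Gamma(v)$. On an honest instance $\Gamma=0$, and the *cost* of bidding $b$ with value $v$ is

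$$\ell(v,b)=r(v,v)-r(v,b)=\int_b^v\big(G(z)-G(b)\big)\,dz.$$

We write $F[a,b]$, $G(a,b]$ and so on for masses of intervals, and we put $L=\lceil20\ln T\rceil$.

## 3 Learning with Arbitrary $F$ and Arbitrary $G$

We begin without any assumption on the distributions. The proofs for this section are in Appendix A.

**Theorem 3.1.** *There are absolute constants $C,c>0$ such that:*

1. *If $CT^{2/3}\log^4T\le R\le T$, there is an $R$-robust strategy (Algorithm 1) whose regret on every honest instance is $O((T/R)\log^8T)$.*
2. *There is an honest instance with the following property. If $\sqrt T\le R\le T/800$ and a strategy has regret at most $R$ on all linear instances with $\alpha_0\in[1/2,1]$, then its regret on this honest instance is at least $cT/R$.*

The algorithm runs a sequence of audits, each of which certifies $\Gamma=\widetilde O(\Delta)$ at cost $\widetilde O(1/\Delta)$. To see where this cost comes from, consider a bid that appears to cost $\tau$. It can be profitable only if appearances are wrong by about $\tau$. Checking this takes $1/\tau^2$ trials, which cost $1/\tau$ in total. Such an error matters only if it affects a $\Delta/\tau$ fraction of the values, so it suffices to check $\tau/\Delta$ random values. This allocation over scales is Levin's work-investment strategy (see Goldreich 2017).

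The next lemma lets logarithmically many bids stand in for all bids of cost at most $\tau$.

**Lemma 3.2.** *On every instance, if $b^-\le b\le b^+\le v$, then*
$$r(v,b)\le r(v,b^-)+(v-b^-)\Pr\big(b^-<P(b^+)\le b^+\big).$$

To estimate $r(v,b^-)$ we reuse lower bids. As is usual with censored data, each observed price is divided by the number of bids that could have revealed it. Han, Zhou and Weissman (2020) pool censored auction data in a related way. In our problem the price distribution changes with the bid, but the resulting bias has a known sign.

**Lemma 3.3.** *Submit fixed bids $v\ge b_{(1)}\ge\dots\ge b_{(m)}$ in independent rounds, with outcomes $P_1,\dots,P_m$. Let $N(z)=\#\{s:b_{(s)}\ge z\}$ and*
$$Y=\sum_{s:\,P_s<\infty}\frac{v-P_s}{N(P_s)}.$$
*Then $\mathbb EY\ge r(v,b_{(1)})$ on every instance, with equality on honest instances.*

---

**Algorithm 1: Audited truthful bidding.** *Input:* $T$ and an integer $\rho\in[16LT^{2/3},T]$.

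Run Audit$(\Delta)$ for $\Delta=1,\frac12,\frac14,\dots$ until the horizon ends or an audit raises an alarm. After an alarm, run the UCB algorithm recalled in Appendix A.

**Algorithm 2: Audit$(\Delta)$.** Set $n=\rho/\Delta$, $\epsilon=\Delta/64$ and $Q=5000L^2$.

**Reference phase.** Bid truthfully for $n$ rounds. Keep the $L/\epsilon^2$ rounds with the highest values, breaking ties by time, and let $\bar v$ be the least of these values. For $z\le\bar v$, let $\hat G(z)$ be the fraction of kept rounds with outcome at most $z$. For $v,b\le\bar v$, put
$$\hat r(v,b)=\int_{[0,b]}(v-z)\,d\hat G(z),\qquad\hat\ell(v,b)=\hat r(v,v)-\hat r(v,b).$$
The *grid* consists of $\bar v$ and the multiples of $\epsilon$ in $[0,\bar v]$.

**Free phase.** Bid truthfully for $n$ more rounds. Let $N_0[z,b]$ count their values in $[z,b]$.

**Probing phases.** For each *level* $\tau\in\{\Delta,2\Delta,\dots,1\}$:

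1. *Cells.* Start from $u_0=0$. While $u_j<\bar v$, let $\beta_j\le u_j$ be the least grid point with $\hat\ell(u_j,\beta_j)\le\tau$. Let $u_{j+1}$ be the largest grid point with $(u_{j+1}-u_j)\,\hat G(\beta_j,u_{j+1}]\le\tau$. The cells are $[u_j,u_{j+1})$, the last one being closed. For a given cell, write $\beta=\beta_j$ and $u=u_{j+1}$.
2. *Blocks.* For each cell, split the grid points in $[\beta,u]$ into the fewest consecutive blocks whose endpoints $b^-\le b^+$ satisfy $(u-b^-)\,\hat G(b^-,b^+]\le\tau/8$.
3. *Loads.* For each block, let $k$ be the least positive integer such that $k\ge Q(u-b^-)/\tau$ and, for all $z\in[0,b^-]$,
$$k+N_0[z,b^-]\ \ge\ D(z):=Q\left(\frac{(u-z)^2\,\hat G[z,b^-]}{\tau^2}+\frac{u-z}{\tau}\right).\tag{2}$$
The block requests $k$ *probes* at bid $b^-$ and another $k$ at bid $b^+$. The *load* of a cell is the total number of probes that its blocks request.
4. *Selection.* Among the first $L\tau/\Delta$ values of the free phase, call those that lie in a cell *witnesses*. Discard the $8L$ witnesses whose cells have the largest loads, or all witnesses if there are fewer. Select each cell that contains a remaining witness.
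5. *Bidding.* For $n$ rounds, if the value lies in a selected cell with outstanding probes, submit the next one. Otherwise bid truthfully.
6. *Tests.* Test every block of every selected cell whose probes were all submitted. Compute $Y$ from Lemma 3.3 with value $u$, using the block's probes at $b^-$ and all free-phase bids that are at most $b^-$. Let
$$Z=Y+\frac{u-b^-}{k}\,\#\{\text{the block's probes at }b^+\text{ with price in }(b^-,b^+]\}.$$
Write $Z=\sum_sX_s$, with one term per round, and let $V=\sum_sX_s^2$. The block *passes* if $Z\le\hat r(u,b^-)+\tau/4$ and $V\le4L\tau^2/Q$.

After the last level, raise an alarm if some tested block did not pass.

---

**Lemma 3.4.** *Let $\Delta\ge\rho/T$. Audit$(\Delta)$ lasts at most $L\rho/\Delta$ rounds and submits $O(L^4/\Delta^2)$ probes. With probability $1-O(T^{-10})$:*

1. *On an honest instance it raises no alarm, each probe at level $\tau$ costs at most $3\tau$, and the total cost is $O(L^5/\Delta)$.*
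2. *On an instance with $\Gamma>C_0L\Delta$ it raises an alarm. Here $C_0$ is an absolute constant.*

## 4 Learning with Tame $F$ and Regular $G$

The hard instance in Theorem 3.1 has a single value. When values vary, truthful bids already test the seller at many points. We now determine how much this helps. The proofs for this section are in Appendix B.

The following assumptions concern only the honest instance on which the price is measured. Robustness is still required on all instances.

**Assumption 4.1 (regular $G$).** On $[0,1]$, $G$ has a density $g$ with $1/B\le g\le B$.

**Assumption 4.2 (tame $F$).** For some $\kappa>0$, all $y\in\operatorname{supp}F$ and all $s\in(0,1]$,
$$F[y-s,y+s]\ge\kappa s\,F[y,y+2s].$$

Every doubling measure is tame. So is every mixture of finitely many atoms with a density that is supported on finitely many intervals and bounded below on them.

For $a\in\operatorname{supp}F$, let $w_a$ be the largest $w\in[0,a]$ such that $(a-w,a)$ misses the support. This is the width of the gap below $a$. In particular, the interval below the lowest value counts as a gap. Define

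$$\Lambda(\Delta;\delta,w)=\sum_{a:\,w_a\ge w}\min\left\{1,\frac{\delta^2F[a,a+\delta]}{\Delta}\right\},\qquad \Psi_F(\Delta)=\sup_{0<\delta\le w}\ \frac{w^3}{\delta^2}\,\big\lfloor\Lambda(\Delta;\delta,w)\big\rfloor .$$

**Theorem 4.3.** *Fix an honest instance $(F,G)$ satisfying Assumption 4.1.*

1. *If $\sqrt T\le R\le T$, every $R$-robust strategy has regret at least $c_B\Psi_F(R/T)-C_B$ on this instance. The constants $c_B,C_B>0$ depend only on $B$.*
2. *If Assumption 4.2 also holds, the $R$-robust strategy of Theorem 3.1 has regret $O\big((1+\Psi_F(R/T))\log^{10}T\big)$ on this instance. The implied constant depends only on $B$ and $\kappa$.*

The formula has a direct interpretation. Inside a gap of width $w$, the seller can hide an overcharge of order $\delta^2$ that no truthful bid reveals. Values within $\delta$ above the gap would then gain by shading into it. Exposing the overcharge takes $w^3/\delta^4$ bids, each of cost $\delta^2$. The factor $\lfloor\Lambda\rfloor$ counts, up to a constant, the disjoint groups of gaps in which such cheating would cause regret $\Delta$ per round.

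**Corollary 4.4.** *Under Assumption 4.1, both parts of Theorem 4.3 apply to the following distributions, with the stated order of $1+\Psi_F(\Delta)$:*

1. *$F$ uniform on $[0,1]$: order $1$.*
2. *$F$ with density proportional to $(v-\frac12)^{k-1}$ on $[\frac12,1]$, for fixed $k>0$: order $\Delta^{-2/(2+k)}$.*
3. *$F$ uniform on $\{1/K,\dots,K/K\}$: order $1+1/(K^3\Delta)$, uniformly in $K$.*

Thus every exponent in $[0,1/3]$ occurs as the price of minimax-optimal protection.

## 5 Conclusion

A bidder can keep the optimal worst-case guarantee against overcharging while losing only $\widetilde O(T^{1/3})$ to an honest seller, and this exponent cannot be improved. On regular instances her loss is determined by the gaps in her own values.

We have not optimized the logarithmic factors. The instance-wise upper bound uses Assumptions 4.1 and 4.2, and we do not know the right formula without them. The analysis also assumes a stationary seller. It does not cover one who starts cheating after an audit has passed.

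# Supplementary Material

## A Missing Algorithm and Proofs of Section 3

We use "w.h.p." for events that fail with probability $O(e^{-L})=O(T^{-20})$. There are $O(T^3)$ such events, so their failures add $O(1)$ to the regret. An audit cut short by the horizon is analyzed as if it had been completed, which can only increase the regret.

**Proof of Lemma 3.2.** If $d\le b^-$, both $b$ and $b^-$ win, and $b$ pays at least as much. If $b^-<d\le b$, the bid $b$ earns at most $v-b^-$, and $P(b^+)\in[d,b^+]\subset(b^-,b^+]$. Otherwise both bids lose. ∎

We record a consequence. Suppose that a finite grid contains $0$ and a point at least $v$, and that its consecutive points are at most $\epsilon$ apart. Then

$$r^*(v)\le\max\{r(v,b):b\le v\text{ in the grid}\}+\epsilon.\tag{3}$$

To see this, first let $b\ge v$. Then (1) gives $r(v,b)\le\mathbb E(v-P(b))_+\le r(v,v)$, so overbidding never helps. Now let $b\le v$. If rounding $b$ up to the grid keeps it at most $v$, this raises prices by at most $\epsilon$ and adds only wins with nonnegative surplus. Otherwise round down to a point within $\epsilon$ of $v$ and apply Lemma 3.2.

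**Proof of Lemma 3.3.** Let $\Phi_j(z)=v-z$ for $z\le b_{(j)}$ and $\Phi_j(z)=0$ otherwise, and let $\Phi_{m+1}=0$. Wherever $\Phi_j\ne\Phi_{j+1}$, we have $N(z)=j$. Therefore

$$Y=\sum_{j=1}^m\frac1j\sum_{s\le j}(\Phi_j-\Phi_{j+1})(P_s).$$

Put $f_j(s)=\mathbb E\,\Phi_j(P_s)$. The function $\Phi_j$ is nonnegative and nonincreasing, so (1) gives $f_j(1)\le\dots\le f_j(j)$. Collecting terms,

$$\mathbb EY=f_1(1)+\sum_{j=2}^m\left(\frac1j\sum_{s\le j}f_j(s)-\frac1{j-1}\sum_{s\le j-1}f_j(s)\right)\ge f_1(1)=r(v,b_{(1)}).$$

On an honest instance, $f_j(s)$ is the same for all $s\le j$, and every bracket vanishes. ∎

**Proof of Lemma 3.4.** There are at most $L-2$ levels, which gives the bound on the length. We also have

$$n\Delta^3\ge\rho^3/T^2\ge4096L^3.\tag{4}$$

*Step 1: the reference.* By (4), $L/\epsilon^2\le n\Delta$. If $2\Delta\le1$, take $y$ with $F(y,1]\le2\Delta\le F[y,1]$. A Chernoff bound gives $\bar v\ge y$ w.h.p. Hence $F(\bar v,1]\le2\Delta$, which is trivial when $2\Delta>1$.

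Given the values, the variables $P_t(\bar v)$ in the kept rounds are i.i.d. By (1), their empirical distribution function is at least $\hat G$ on $[0,\bar v]$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives, w.h.p., $\hat G(z)\le\Pr(P(\bar v)\le z)+\epsilon$ for all $z\le\bar v$. Since $r(v,v)=\int_0^v\Pr(P(v)\le z)\,dz$, another use of (1) yields

$$\hat G(z)\le G(z)+\epsilon,\qquad\hat r(v,v)\le r(v,v)+\epsilon\qquad(z,v\le\bar v).\tag{5}$$

On an honest instance we obtain $|\hat G-G|\le\epsilon$ on $[0,\bar v]$. In that case interval masses and $\hat\ell$ are accurate to $2\epsilon$, and $\hat r(v,b)$ is accurate to $\epsilon$ for $b\le v$.

*Step 2: cells, blocks and costs.* Fix a level $\tau$. Every cell but the last has length at least $\tau$, so there are at most $2/\tau$ cells. For $v$ in a cell with left end $u_j$, and for $b\in[\beta,u]$, we claim that

$$\hat\ell(v,b)\le2\tau.\tag{6}$$

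If $b\le v$, then $\hat\ell(v,b)\le\hat\ell(u,\beta)\le\hat\ell(u_j,\beta)+(u-u_j)\hat G(\beta,u]\le2\tau$. If $b>v$, then $\hat\ell(v,b)\le(u-u_j)\hat G(\beta,u]\le\tau$.

Next we count blocks. Treat the at most two grid points with $u-b<\epsilon$ as singletons. Label every other grid point $b\in[\beta,u]$ by $\lfloor\log_2(u-b)\rfloor$ and $\lfloor16\hat\ell(u,b)/\tau\rfloor$. Both labels are monotone in $b$, so they define $O(L)$ consecutive groups. The endpoints of a group satisfy

$$(u-b^-)\hat G(b^-,b^+]\le2(u-b^+)\hat G(b^-,b^+]\le2\big(\hat\ell(u,b^-)-\hat\ell(u,b^+)\big)\le\tau/8.$$

Thus a cell has $O(L)$ blocks. Since $k\le2Q/\tau^2+1$, every load is at most a fixed number $\bar k=\Theta(L^3/\tau^2)$.

At most $L\tau/\Delta$ cells are selected, so the level uses $O(L^4/(\tau\Delta))$ probes. On an honest instance each costs at most $2\tau+2\epsilon\le3\tau$, by (6). Summing over the levels gives the stated bounds on probes and cost.

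*Step 3: concentration.* Condition on the reference phase and on all values in the audit. All later bids of the audit are then fixed, so the terms $X_s$ of a tested block are independent. The choice of $k$ ensures $0\le X_s\le\tau/Q$.

Put $\sigma^2=2L\tau^2/Q$, so that the second test reads $V\le2\sigma^2$. The summands of $V$ are at most $\sigma^2/(2LQ)$. Chernoff bounds show that, w.h.p.,

- $\mathbb EV\le\sigma^2$ implies $V\le2\sigma^2$, and
- $\mathbb EV>4\sigma^2$ implies $V>2\sigma^2$.

If $\mathbb EV\le4\sigma^2$, Bernstein's inequality gives

$$\Pr\big(|Z-\mathbb EZ|>\tau/16\big)\le2\exp\left(-\frac{\tau^2/256}{8\sigma^2+\tau^2/(24Q)}\right)\le2e^{-L}.\tag{7}$$

*Step 4: an honest seller passes.* By Lemma 3.3,

$$\mathbb EZ=r(u,b^-)+(u-b^-)G(b^-,b^+]\le\hat r(u,b^-)+\tau/8+3\epsilon.$$

Here $N(z)=k+N_0[z,b^-]$. By (2) and $u-z\le1$, we have $N(z)\ge Q(u-z)^2\tau^{-2}\big(G[z,b^-]+\tau/2\big)$. The terms of $Y$ therefore contribute to $\mathbb EV$ the amount

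$$\int_{[0,b^-]}\frac{(u-z)^2}{N(z)}\,dG(z)\le\frac{\tau^2}{Q}\int_{[0,b^-]}\frac{dG(z)}{G[z,b^-]+\tau/2}\le\frac{\tau^2}{Q}\ln\left(1+\frac2\tau\right)\le\frac{L\tau^2}{Q}.$$

The other terms contribute at most $(\tau/Q)(\tau/8+2\epsilon)$. So $\mathbb EV\le\sigma^2$. Since $\tau/8+3\epsilon+\tau/16<\tau/4$, Step 3 shows that the block passes w.h.p. This proves part 1.

*Step 5: cells that pass contain no bad value.* Now consider any instance. Call $v\le\bar v$ *$\tau$-bad* if some grid bid $b\le v$ satisfies

$$\hat\ell(v,b)\le\tau\qquad\text{and}\qquad r(v,b)-\hat r(v,b)>\tau/2.$$

The value $0$ is never bad, so every bad value lies in a cell. The bid $b$ belongs to a block of that cell, because either $b\ge u_j$ or $\hat\ell(u_j,b)\le\hat\ell(v,b)\le\tau$.

Suppose this block passes. By Step 3, w.h.p. this forces $\mathbb EZ\le\hat r(u,b^-)+5\tau/16$. Lemmas 3.2 and 3.3 give $r(u,b)\le\mathbb EZ$, and clearly $\hat r(u,b^-)\le\hat r(u,b)$. Using (5),

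$$r(v,b)-\hat r(v,b)=r(u,b)-\hat r(u,b)+(u-v)\big(\hat G(b)-G(b)\big)\le\frac{5\tau}{16}+\epsilon<\frac\tau2.$$

This is a contradiction. Hence testing a cell that contains a bad value raises an alarm.

*Step 6: without an alarm, $\Gamma$ is small.* Call a cell $I$ *heavy* if $nF(I)\ge2\bar k$. W.h.p., every selected heavy cell receives all its probes. By (4), the other cells have total mass at most $4\bar k/(\tau n)=O(\Delta^3/\tau^3)=O(\Delta/\tau)$.

The heavy cells that contain a $\tau$-bad value are determined by the reference phase. If their total mass is at least $32\Delta/\tau$, then w.h.p. they contain more than $8L$ witnesses. One of them is then tested, and an alarm follows. So in the absence of an alarm, the $\tau$-bad values have mass $O(\Delta/\tau)$.

Finally, let $v\le\bar v$, let $b\le v$ be its best grid bid, and put $e=r(v,b)-\hat r(v,b)\le1$. By (3) and (5),
$$\Gamma(v)\le e-\hat\ell(v,b)+2\epsilon.$$
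If $\Gamma(v)>2\Delta$, then $e>\hat\ell(v,b)+\Delta$. For the level $\tau$ with $\tau/2<e\le\tau$, the value $v$ is then $\tau$-bad, and $\Gamma(v)\le2\tau$. Consequently,

$$\Gamma\le F(\bar v,1]+2\Delta+\sum_\tau2\tau\cdot O(\Delta/\tau)=O(L\Delta).\qquad∎$$

**The fallback algorithm.** This is the cross-learning UCB algorithm of Balseiro et al. (2019), as used by Wang et al. (2023). Let $K=\lceil T^{1/3}\rceil$ and try each bid $j/K$, $0\le j\le K$, once. Afterwards choose the bid that maximizes
$$v_t\hat x_j-\hat c_j+2\sqrt{L/n_j},$$
where $n_j$, $\hat x_j$ and $\hat c_j$ are its number of uses, its win rate and its average payment.

By Hoeffding's inequality, w.h.p. both averages are always accurate to $\sqrt{L/n_j}$. The chosen bid then loses at most $4\sqrt{L/n_j}$ against the best grid bid. Together with (3), this gives regret $O(K+\sqrt{LKT}+T/K)=O(T^{2/3}\sqrt L)$ on every instance.

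**Proof of Theorem 3.1(1).** The audit preceding Audit$(\Delta)$ lasts more than $\rho/\Delta$ rounds. Hence every audit that starts has $\Delta\ge\rho/T$, and at most $L$ audits start.

In an audit round the regret is at most $\Gamma(v_t)+\mathbb I\{\text{the bid is a probe}\}$. If $\Gamma>2C_0L\Delta$, then Audit$(\Delta)$ starts with probability $O(T^{-10})$, by Lemma 3.4. Otherwise the terms $\Gamma(v_t)$ contribute at most $\Gamma L\rho/\Delta=O(L^2\rho)$ in expectation. The total number of probes is $O(L^4T^2/\rho^2)=O(L\rho)$.

Including the fallback, the regret is therefore at most $C_1L^3\rho$ for an absolute constant $C_1$. Choose $\rho=\lfloor R/(C_1L^3)\rfloor$, which is a valid input if $C$ is large enough. On an honest instance, Lemma 3.4 bounds the regret by

$$O(1)+\sum_{\Delta\ge\rho/T}O(L^5/\Delta)=O(L^8T/R).\qquad∎$$

**Proof of Theorem 3.1(2).** Let $v\equiv1$. Let $G$ have density $g(y)=12(y-\frac12)_+^2$ on $[0,1]$ and an atom of mass $\frac12$ at $2$. Write a bid as $b=1-x$. Since $g\le3$, and $g\ge3/4$ on $[3/4,1]$,

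$$\frac{3x^2}{128}\le\ell(1,1-x)=\int_0^xy\,g(1-y)\,dy\le\frac{3x^2}{2}.$$

If the regret on this honest instance is $R_0$, it follows that $\mathbb E_0\sum_tx_t^2\le43R_0$.

Put $\eta=\sqrt{200R/T}\le\frac12$. Consider the linear instance with $\alpha_0=1-\eta$ and competing bid $1-(1-d)/\alpha_0\ge0$, where $d\sim G$. There the bid $1-x$ wins exactly when $d\le1-\alpha_0x$, and it pays $d-\eta x$. If $U$ denotes the honest truthful reward, the reward of this bid is

$$U-\ell(1,1-\alpha_0x)+\eta x\,G(1-\alpha_0x).$$

At $x=\eta/12$ this is at least $U-\eta^2/96+\eta^2/32=U+\eta^2/48$. For $x\le\eta/48$ it is at most $U+\eta^2/96$. So each round with $x_t\le\eta/48$ incurs regret at least $\eta^2/96$ in the linear instance.

Now compare the feedback in the two instances. Let $s=\eta x$. The function $\sqrt g$ is nondecreasing and $\sqrt{12}$-Lipschitz on $[0,1]$. Bounding KL by $\chi^2$, the divergence of the honest outcome from the linear one is at most

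$$\int_0^b\frac{(g(y+s)-g(y))^2}{g(y+s)}\,dy+\frac{(G(b+s)-G(b))^2}{1-G(b+s)}\le48s^2+18s^2,$$

where $0/0=0$. By the chain rule, the divergence between the transcripts is at most $66\cdot43\,\eta^2R_0$.

Suppose that $R_0\le c'/\eta^2$ for a small absolute constant $c'$. Pinsker's inequality then bounds the total variation distance by $1/4$. Moreover $T\eta^4\ge1$, so under honesty the expected number of rounds with $x_t>\eta/48$ is at most $43\cdot48^2R_0/\eta^2\le T/4$. In the linear instance, at least $T/2$ rounds therefore have $x_t\le\eta/48$ in expectation. The regret there is at least $T\eta^2/192>R$, a contradiction. Hence $R_0>c'T/(200R)$. ∎

## B Missing Proofs of Section 4

Assumption 4.1 gives

$$\frac{(v-b)^2}{2B}\le\ell(v,b)\le\frac{B(v-b)^2}{2}.\tag{8}$$

**Lemma B.1.** *The term of $\Psi_F$ indexed by $(\delta,w)$ is at most $(w/\delta)^2$. The function $\Psi_F$ is nonincreasing, and $\Psi_F(\Delta)\le M\max\{1,\Psi_F(M\Delta)\}$ for every $M\ge1$.*

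*Proof.* At most $1/w$ gaps have width at least $w$, so $\Lambda\le1/w$. Monotonicity is immediate. A term with $w<\sqrt M\delta$ is less than $M$. For any other term, $(\sqrt M\delta,w)$ is a valid index and $\Lambda(M\Delta;\sqrt M\delta,w)\ge\Lambda(\Delta;\delta,w)$. ∎

**Proof of Theorem 4.3(1).** Put $\Delta=R/T$. By Lemma B.1 it suffices to fix $w\ge48B^2\delta$ with $\Lambda:=\Lambda(3\Delta;\delta,w)\ge1$, and to prove that the regret is $\Omega(\Lambda w^3/\delta^2)$ with a constant depending on $B$.

The summands of $\Lambda$ are at most $1$. Grouping them greedily gives at least $\Lambda/3$ disjoint sets $A$ of points $a$ with $w_a\ge w$, each of total weight at least $1$. Fix one such set, and put

$$W=\bigcup_{a\in A}[a,a+\delta],\qquad\theta=F(W).$$

These intervals are disjoint, so $\delta^2\theta\ge3\Delta$.

*Step 1: a cheating instance.* For $a\in A$, let $\psi_a$ be the symmetric tent function on $[a-3w/4,a-w/4]$ with height $24B\delta/w\le1/(2B)$. Its integral is $6B\delta$ and its Lipschitz constant is $96B\delta/w^2$.

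Draw $z\sim G$, and mark it with $a$ with probability $\psi_a(z)/g(z)$. If $z$ is unmarked, set $d=z$ and $h\equiv d$. If $z$ has mark $a$, set

$$d=z-\delta,\qquad h(b)=d+\min\{\delta,(b-a+2\delta)_+\}.$$

This is a valid charging rule because $d<a-2\delta$.

Let $J_a=(a-3w/4-\delta,\ a-\delta)$ and $J=\bigcup_{a\in A}J_a$. Against a draw with mark $a$, a bid above $J_a$ wins and pays $z$, while a bid below $J_a$ loses almost surely. So every bid outside $J$ has the same outcome distribution and reward as in the honest instance.

For a bid $b\in J_a$, the outcome is obtained by censoring at $b$ a variable whose density on $[0,1]$ is $g(y)-\psi_a(y)+\psi_a(y+s)$, for some $s\in[0,\delta]$. This density is at least $1/(2B)$. It differs from $g$ by at most $96B\delta^2/w^2$, on a set of length at most $w$. Bounding KL by $\chi^2$ and using data processing, the divergence of the honest outcome from this one is at most

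$$C_2\,\delta^4/w^3,\qquad\text{where }C_2=2\cdot96^2B^3.$$

*Step 2: shading is profitable.* Let $v\in[a,a+\delta]$ with $a\in A$. The bid $a-2\delta$ wins against the same draws $z$ in both instances. In the cheating instance it pays $\delta$ less on draws with mark $a$. By (8), it beats every bid outside $J$ by at least

$$6B\delta^2-\tfrac B2(3\delta)^2\ge\delta^2.$$

*Step 3: change of measure.* Let $N_A$ count the bids in $J$, and suppose that $\mathbb E_0N_A\le w^3/(8C_2\delta^4)$ on the honest instance. By the chain rule and Pinsker's inequality, the two transcript laws are within total variation distance $1/4$.

We have $\delta^2\ge\delta^2\theta\ge3\Delta$, so $T\theta\delta^4\ge9T\Delta^2\ge9$. Hence $\mathbb E_0N_A\le T\theta/4$.

The conditional probability of $\{v_t\in W,\ b_t\notin J\}$ given the past is the same function of the past in both instances, and it takes values in $[0,\theta]$. In the cheating instance, the expected number of such rounds is therefore at least

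$$T\theta-\mathbb E_0N_A-T\theta/4\ge T\theta/2.$$

By Step 2, the regret there is at least $\delta^2T\theta/2>R$. This contradicts robustness.

Thus $\mathbb E_0N_A>w^3/(8C_2\delta^4)$ for every group $A$. The sets $J$ of different groups are disjoint, and they lie at distance at least $\delta$ from the support of $F$. By (8), each bid in them costs at least $\delta^2/(2B)$. Summing over the groups, the honest regret is at least $\Lambda w^3/(48BC_2\delta^2)$. ∎

**Proof of Theorem 4.3(2).** Constants in this proof may depend on $B$ and $\kappa$, and we may assume that $T$ exceeds such a constant. Fix an audit $\Delta$, a level $\tau$, and a reference phase with $|\hat G-G|\le\epsilon$. We show that the expected cost of this level is $O(L^5(1+\Psi_F(\Delta)))$. Put $\delta=\sqrt{6B\tau}$.

*Step 1: cells have length of order $\delta$.* The proof of (6) gives $\ell(u,\beta)\le3\tau$. By (8), a cell and all its blocks therefore lie in $[u-\delta,u]$.

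If $I$ is not the last cell, the grid point after $u$ violates the condition that defines $u$. Hence

$$\tau<(|I|+\epsilon)\big(B(\delta+\epsilon)+2\epsilon\big)\le8B\delta|I|.$$

So $|I|=\Omega(\delta)$, and there are $O(1/\delta)$ cells.

*Step 2: loads.* We have $\hat G[z,b^-]\le B(u-z)+2\epsilon$. Hence, for a constant $C_3\ge1$,

$$D(z)\le C_3Qx^3/\delta^4\qquad\text{whenever }x\ge\delta\text{ and }u-z\le2x.\tag{9}$$

Let $x_I$ be the largest $x\in\{8\delta,16\delta,\dots\}$ with $x\le u$ and

$$nF[u-x,u-\delta]\le2C_3Qx^3/\delta^4.\tag{10}$$

If there is no such $x$, set $x_I=4\delta$. W.h.p., every $x\le u$ in this sequence with $x>x_I$ satisfies $N_0[u-x,u-\delta]\ge C_3Qx^3/\delta^4$, by a Chernoff bound.

If $u-z\ge2x_I$, choose $x$ in the sequence with $x\le u-z<2x$. Then $[u-x,u-\delta]\subset[z,b^-]$, so the free bids alone satisfy (2) at $z$. For the remaining $z$, apply (9) with $x=x_I$. The additional requirement on $k$ is covered too, since $Q(u-b^-)/\tau\le D(b^-)$. Therefore, for a constant $C_4$,

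$$\text{the load of }I\text{ is at most }C_4L^3x_I^3/\delta^4.\tag{11}$$

Probing $I$ thus costs $O(L^3x_I^3/\delta^2)$. In particular, the cells with $x_I=4\delta$ cost $O(L^3)$ in total.

*Step 3: the remaining cells are rare or lie above gaps.* Cells of zero mass are almost surely not selected. Let $F(I)>0$ and $x=x_I\ge8\delta$. There are two cases.

*Type 1: some support point $y$ lies in $[u-x/2,u-2\delta]$.* Put $s=u-\delta-y\in[\delta,x/2]$. Then $[y-s,y+s]\subset[u-x,u-\delta]$ and $I\subset[y,y+2s]$. Assumption 4.2 and (10) give $F(I)=O(Q/(n\delta^5))$. By (4), the total mass of such cells is

$$O\left(\frac{L^2}{n\tau^3}\right)=O\left(\frac{\Delta^3}{L\tau^3}\right)\le\frac\Delta\tau.$$

*Type 2: there is no such point.* Assign $I$ to the least support point $a$ in $[u-2\delta,u]$. Then $w_a\ge x/2-2\delta\ge x/4$, and $I\cap\operatorname{supp}F\subset[a,a+2\delta]$. By Step 1, each point $a$ is assigned $O(1)$ cells.

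For $x\in\{8\delta,16\delta,\dots\}$, put $\Lambda_x=\Lambda(\Delta;2\delta,x/4)$. This is nonincreasing in $x$, and the definition of $\Psi_F$ gives

$$\frac{x^3}{\delta^2}\lfloor\Lambda_x\rfloor\le256\,\Psi_F(\Delta).\tag{12}$$

Let $x_0$ be the largest such $x$ with $\Lambda_x\ge1$, or $4\delta$ if there is none.

*Step 4: discarding witnesses removes the expensive rare cells.* Call a cell *exceptional* if it has type 1, or if it has type 2 and $x_I>x_0$. Since $\Lambda_{2x_0}<1$, the latter cells have total mass less than $\Delta/(4\delta^2)\le\Delta/\tau$. So the exceptional cells have total mass at most $2\Delta/\tau$. They are determined by the reference phase, and hence w.h.p. they contain at most $8L$ witnesses.

By (11), the cell of every other witness has load at most $C_4L^3x_0^3/\delta^4$. The selection step therefore discards every witness with a larger load. At most $8L$ exceptional cells are selected, and each of them obeys this load bound. By (12), their total cost is

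$$O(L^4x_0^3/\delta^2)=O\big(L^4(1+\Psi_F(\Delta))\big).$$

*Step 5: the other type 2 cells.* Fix $x$ with $8\delta\le x\le x_0$. The expected number of type 2 cells with $x_I=x$ that contain a witness is at most

$$\sum_{a:\,w_a\ge x/4}O(1)\cdot\min\left\{1,\frac{L\tau}{\Delta}F[a,a+2\delta]\right\}=O(L\Lambda_x).$$

Here $\Lambda_x\ge1$, so $\Lambda_x\le2\lfloor\Lambda_x\rfloor$. By (11) and (12), these cells cost $O(L^4\Psi_F(\Delta))$ in expectation. There are $O(L)$ choices of $x$, which proves the bound for one level.

There are at most $L$ levels in each of at most $L$ audits, and all audits have $\Delta\ge\rho/T$. By Lemma 3.4, false alarms add $O(1)$. Using Lemma B.1 and $R/\rho=O(L^3)$, the regret is

$$O\big(L^7(1+\Psi_F(\rho/T))\big)=O\big(L^{10}(1+\Psi_F(R/T))\big).\qquad∎$$

**Proof of Corollary 4.4.** In each case, $F[y,y+2s]\le C'F[y,y+s]$ for all $y$ in the support. We may take $C'=2^{\max\{1,k\}}$ in case 2 and $C'=2$ in the others. So all three distributions are tame.

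In case 1 there are no gaps, and $\Psi_F=0$.

In case 2 the only gap lies below $a=\frac12$ and has width $\frac12$. For $\delta\le w\le\frac12$, we have $\lfloor\Lambda\rfloor=1$ if $\delta^2(2\delta)^k\ge\Delta$, and $\lfloor\Lambda\rfloor=0$ otherwise. Taking $w=\frac12$ and the least such $\delta$ gives the stated order.

In case 3 there are $K$ gaps of width $1/K$. Terms with $\delta=w$ are at most $1$. For $\delta<w\le1/K$, we have $\Lambda=\min\{K,\delta^2/\Delta\}$, so the term is at most $1/(K^3\Delta)$. If $\Delta<K^{-2}$, this value is attained at $\delta=\sqrt\Delta$ and $w=1/K$. Otherwise it is at most $1$. ∎
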